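# Regret Minimization for Hereditary Classes of Loss Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which properties of the realized losses allow a learner with $N$ experts and $T$ rounds to improve on the $\sqrt{T\ln N}$ regret of Hedge. We consider hereditary classes of loss matrices, meaning those closed under deleting, repeating and reordering experts and rounds. For every binary hereditary class that is also closed under flipping the losses of a round, the minimax regret is $\sqrt{T\min\{D,\ln N,T\}}+\rho$ up to universal constants. Here $D$ is a combinatorial parameter that we call the branching dimension, and $\rho\le\ln N$ is the minimax regret when some expert has zero loss. For real-valued classes with the same closure properties, a scale-sensitive version of $D$ determines the regret up to a factor $O(\ln^{3/2}T)$ and an additive $O(\ln N)$.

We also give a polynomial-time algorithm that is not told the class. Its expected regret on every binary matrix is $O(3^k\sqrt T+\ln N)$, where $k$ is the length of the longest ladder (half graph) in the matrix. No algorithm is optimal for all classes at once: in the worst case, not knowing the class raises the coefficient of $\sqrt T$ from $\sqrt D$ to $2^{\Theta(D)}$. Finally, without assuming closure under flips, we show that the rate of Hedge is optimal for a binary hereditary class exactly when the class contains one of two explicit families of matrices.

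**Keywords:** Regret Minimization, Hedge Algorithm, Realized Complexity, Littlestone Dimension.

## 1. Introduction

In decision-theoretic online learning, a learner repeatedly spreads its weight over $N$ experts. In round $t$ it picks a distribution $\boldsymbol p_t$, observes a loss vector $\boldsymbol\ell_t\in[0,1]^N$, and pays $\boldsymbol p_t\cdot\boldsymbol\ell_t$. Write $\widehat L_T$ for its total loss after $T$ rounds. Its regret is $R_T=\widehat L_T-\min_i\sum_t\ell_{i,t}$. The Hedge algorithm of Freund and Schapire (1997) keeps the regret below $\sqrt{(T/2)\ln N}$, which is optimal in the worst case.

Gofer, Cesa-Bianchi, Gentile and Mansour (2013) proposed replacing $\ln N$ by a measure of the *realized* complexity of the experts, read off the $N\times T$ loss matrix when the game is over. They found that structure known only in retrospect is worth much less than structure known in advance. If the matrix turns out to have $K\le\log_2N$ distinct rows, the optimal regret is of order $\sqrt{KT}$, although $\sqrt{T\ln K}$ is achievable when the clusters are given. Later work treated the rank and the covering numbers of the matrix, each with its own algorithm. These results leave three general questions. Which retrospective properties reduce regret? By how much? Is there a best measure of realized complexity?

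We study these questions for properties that do not depend on the names, order or multiplicities of experts and rounds, and that pass to submatrices. We call such classes of matrices *hereditary*. A class is *symmetric* if it is also closed under replacing a loss vector $\boldsymbol\ell_t$ by $\boldsymbol 1-\boldsymbol\ell_t$. Bounds on the number of distinct rows, on their affine rank, or on their VC dimension all define symmetric hereditary classes.

Our first result gives the minimax regret of every symmetric hereditary class of binary matrices. Up to universal constants, it is
$$\sqrt{T\min\{D,\ln N,T\}}+\rho .$$
The branching dimension $D$ is the number of times an adversary can split the surviving experts in two while remaining free to continue with either part. The term $\rho$ is the minimax regret when some expert has zero loss. It is at most $\ln N$, so $D$ alone determines the regret once $T\ge\ln^2N$. For real-valued losses we prove a similar characterization, up to a factor $O(\ln^{3/2}T)$ and an additive $O(\ln N)$.

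Our second result needs no knowledge of the class. A ladder is an ordered list of experts, every prefix of which is separated from the rest in some round. We give a polynomial-time algorithm whose expected regret on any binary matrix is $O(3^k\sqrt T+\ln N)$, where $k$ is the length of the longest ladder. For example, if $k$ is bounded and $\ln N=\sqrt T$, this is $O(\sqrt T)$, while the guarantee of Hedge is of order $T^{3/4}$. A dichotomy follows for symmetric hereditary binary classes. Either the rate of Hedge cannot be improved, or this one algorithm achieves $O(\sqrt T+\ln N)$, with a constant that depends on the class.

Our third result answers the last question in the negative. Every algorithm, given enough experts and rounds, has regret $2^{\Omega(D)}\sqrt T$ on some such class of branching dimension at most $D$. Our algorithm matches this up to the base of the exponential. Thus no achievable measure of realized complexity is optimal for all classes.

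We conclude with binary hereditary classes that need not be symmetric. Exactly two families of matrices make the rate of Hedge optimal. One is the comb behind the lower bound of Gofer et al., and the other is a ladder together with its complement.

All our bounds concern full information and are stated in terms of $T$, rather than the loss of the best expert. Measures that depend on the order of the rounds, such as the number of leaders, are outside our scope.

## 2. Hereditary classes with full information

Throughout, $N\ge2$ and $T\ge1$ are known to the learner. Rows of a loss matrix $\ell\in[0,1]^{N\times T}$ are experts and columns are rounds. A randomized algorithm is judged by its expected regret on a fixed matrix. Averaging its distributions gives a deterministic algorithm with the same guarantee. Constants in $O$, $\Omega$ and $\Theta$ are universal unless stated otherwise.

A *class* $\mathcal F$ is a nonempty set of finite matrices, of any sizes, with entries in $[0,1]$. It is *hereditary* if it is closed under deleting, repeating and reordering rows and columns. It is *symmetric* if it is closed under replacing a column $\boldsymbol x$ by its *reflection* $\boldsymbol 1-\boldsymbol x$. It is *binary* if all entries are in $\{0,1\}$. The minimax regret is
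$$V(\mathcal F,N,T)=\inf_{\text{algorithms}}\ \sup_{\ell\in\mathcal F\cap[0,1]^{N\times T}}R_T .$$
For a symmetric hereditary binary class, let $\rho(\mathcal F,N,T)$ be the same quantity with the supremum restricted to matrices that have a zero row. We omit the arguments of $V$ and $\rho$ when they are clear.

We always have $\rho\le\ln N$. Indeed, playing uniformly on the $n_t$ experts that have had no loss before round $t$ costs $1-n_{t+1}/n_t\le\ln(n_t/n_{t+1})$.

**Branching dimension.** Let $\varepsilon\in(0,1]$. Take a complete binary tree of depth $d$ and regard its $2^d$ leaves as experts. Label each internal node $v$ with a vector $\boldsymbol x_v$ that assigns a loss to every leaf of the tree. This is an *$\varepsilon$-tree for $\mathcal F$* if the following hold.

1. Under $\boldsymbol x_v$, each leaf below the right child of $v$ loses at least $\varepsilon$ more than each leaf below the left child.
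2. The $d$ vectors on each root-to-leaf path form a matrix in $\mathcal F$.

The *branching dimension* $D_\varepsilon(\mathcal F)$ is the supremum of the depths of such trees, or $0$ if there are none. For binary classes it does not depend on $\varepsilon$, and we write $D(\mathcal F)$.

The second condition is imposed on each path separately. The matrix formed by all the vectors in the tree need not belong to $\mathcal F$. In this way the definition accounts for an adversary that settles on the structure as the game unfolds.

**Ladders.** An *$\varepsilon$-ladder of length $k$* in $\ell$ consists of experts $i_0,\dots,i_k$ and distinct rounds $t_1,\dots,t_k$ with the following property. In each round $t_b$, the losses of $i_b,\dots,i_k$ either all exceed those of $i_0,\dots,i_{b-1}$ by at least $\varepsilon$, or all fall short of them by at least $\varepsilon$. Let $k_\varepsilon(\ell)$ be the largest such length. For binary matrices we write $k(\ell)$.

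Ladders give trees. Suppose a hereditary class contains the matrix with rows $a=0,\dots,k$ and columns $b=1,\dots,k$ whose entries are $\alpha$ for $a<b$ and $\beta\ge\alpha+\varepsilon$ for $a\ge b$. Order the leaves of a tree of depth $k$ from left to right. Each node $v$ cuts this order between its two subtrees. Let $\boldsymbol x_v$ equal $\alpha$ before the cut and $\beta$ after it. Every path yields the given matrix, with rows repeated and columns reordered, so $D_\varepsilon\ge k$. In particular,
$$k(\ell)\le D(\mathcal F)\quad\text{for every $\ell$ in a symmetric hereditary binary class }\mathcal F. \tag{1}$$

## 3. Related work

Gofer et al. (2013) analyze clustered experts through a variant of Hedge that divides the weight of an expert among its clones. Hazan et al. (2016) and Koren and Livni (2017) study matrices of low rank, and Cohen and Mannor (2017) study realized covering numbers. Each of these works treats a particular property and obtains a bound free of $N$. By allowing an additive $\ln N$, we can treat every symmetric hereditary property. Barman et al. (2018) consider structured sets of loss vectors that are given in advance. Foster et al. (2015) give general probabilistic conditions under which a data-dependent bound is achievable.

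For a known hypothesis class, the regret of online classification is governed by the dimension of Littlestone (1988). Ben-David et al. (2009) proved this up to a logarithmic factor, by describing a hypothesis through the mistakes that a realizable learner makes on it. Alon et al. (2021) removed the logarithm using fractional covers and chaining. Real-valued and multiclass versions are due to Rakhlin et al. (2015), Block et al. (2021), and Ashkezari and Ben-David (2026). Our Lemmas 2, 4 and 8 adapt the ideas of Alon et al., Littlestone, and Ben-David et al., respectively. Their theorems do not apply directly, because our learner has no fixed hypothesis class and must move before seeing anything about the current round. The difference matters even when some expert has zero loss. For a known Littlestone class, a proper learner then loses $O(\ln T)$ (Chase and Mehalel, 2026), while our $\rho$ can be polynomial in $T$ at finite branching dimension (Claim 15).

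The closest earlier result to our ladder bound is that of Assos et al. (2023), who learn an unknown class through an oracle. For threshold dimension $m$, which agrees with ladder length up to a constant factor, they obtain regret $\widetilde O(\sqrt{4^mT})$ for an improper learner that sees the instance before predicting. For a proper learner, which corresponds to our game, their bound is $\widetilde O(T^{(2m+3)/(2m+4)})$, independently of $N$. We recover $\sqrt T$ for proper learners, without logarithmic factors, at the additive cost $\ln N$. Lemma 6 is a real-valued version of their improper learner, and the underlying relation between trees and ladders goes back to Hodges (1981).

Further work on the oracle model includes Kozachinskiy and Steifer (2024) and Attias et al. (2025, 2026). The last of these, like our algorithm, retains only those mistake sequences that some hypothesis realizes. Exponential lower bounds in this line of work, as in Gofer et al., compare the learner with one that knows the hypotheses themselves. Theorem 12 compares it with one that knows only a class invariant under all relabelings.

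Our algorithm uses a hierarchy of exponential weights, as in the chaining algorithms of Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017). Its hierarchy branches during the game. Its quadratic penalties come from second-order analyses of Hedge (Cesa-Bianchi et al., 2007; Hazan and Kale, 2008).

## 4. Adapting Hedge to nested branching clusters

The algorithm has levels $j=1,\dots,J$, with learning rates $\eta_j>0$. At each level, every expert has a *code*, which is a string that grows by one symbol per round. Level $j$ gives each possible code $z$ a positive *mass* $\pi_j(z)$. The initial codes have total mass at most $1$, and the one-symbol extensions of $z$ have total mass at most $\pi_j(z)$.

A *level-$j$ cluster* is a maximal set of experts whose current codes agree on levels $1,\dots,j$. There is one level-$0$ cluster, and clusters can only split over time.

Before round $t$, every level-$J$ cluster proposes a distribution over the $N$ experts. Let $\lambda_{i,t}$ be the loss of the proposal made by the cluster of expert $i$. Every cluster at a level $j<J$ also supplies a *forecast* in $[0,1]$, denoted $g^j_{i,t}$ for its members $i$. Forecasts enter only the update, so they are allowed to depend on $\boldsymbol\ell_t$.

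> **Nested Hedge**
>
> Start with scores $s_i=0$. For each round $t=1,\dots,T$:
>
> 1. For each level-$J$ cluster $C$, let $\Phi_J(C)$ be the common score of its members. For $j=J,\dots,1$ and each level-$(j-1)$ cluster $C$, define $\Phi_{j-1}(C)$ by
> $$e^{-\eta_j\Phi_{j-1}(C)}=\sum_{C'\subseteq C}\pi_j(C')\,e^{-\eta_j\Phi_j(C')}. \tag{2}$$
> The sum is over level-$j$ clusters, and $\pi_j(C')$ is the mass of their level-$j$ code.
> 2. Consider a random descent from level $0$ to level $J$ that picks each $C'$ with probability proportional to its term in (2). Play the expectation $\boldsymbol p_t$ of the proposal reached.
> 3. Observe $\boldsymbol\ell_t$, and add $\lambda_{i,t}+4\sum_{j=1}^J\eta_j(\lambda_{i,t}-g^{j-1}_{i,t})^2$ to each score $s_i$.
> 4. Extend the codes.

The next lemma charges each level for the length of a code and for the errors of the preceding level. All omitted proofs are in Appendix A.

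**Lemma 1** *Suppose $\sum_j\eta_j\le1/8$. For every expert $i$, with final codes $z_i^1,\dots,z_i^J$,*
$$\widehat L_T\le\sum_t\lambda_{i,t}+\sum_{j=1}^J\left(\frac1{\eta_j}\ln\frac1{\pi_j(z_i^j)}+4\eta_j\sum_t\big(\lambda_{i,t}-g^{j-1}_{i,t}\big)^2\right).$$

We obtain codes and forecasts from an easier game, in which one sees the whole loss vector and guesses the loss of an unnamed expert. An *$\varepsilon$-forecaster* is a deterministic online rule that sees $\boldsymbol\ell_t$, outputs $g_t\in[0,1]$, and then receives a symbol from $\{0,+,-\}$. The symbols $+$ and $-$ are *corrections*. The correction $+$ is *valid* for expert $i$ if $\ell_{i,t}\ge g_t+\varepsilon$, and $-$ is valid if $\ell_{i,t}\le g_t-\varepsilon$. When either is valid, the forecaster *errs* on $i$. It has *budget* $d$ on $\ell$ if every run whose corrections are all valid for a single expert contains at most $d$ corrections.

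Given a forecaster and a real number $d>0$, we build a *sampled level* $j$ as follows. Draw a set $U$ of rounds, including each independently with probability $q=\min\{1,4^jd/T\}$. Run one copy of the forecaster for each expert $i$. This copy receives the valid correction when $t\in U$ and it errs on $i$, and receives $0$ otherwise. Its symbols form the code of $i$, and its output is $g^j_{i,t}$. Experts with equal codes have equal forecasts. The mass of a code is a product over the elapsed rounds in $U$, with a factor $1-4^{-j}$ for each $0$ and $4^{-j}/2$ for each correction.

**Lemma 2** *If the forecaster has budget $d$ on $\ell$, then for every expert $i$ we have $\mathbb E\ln(1/\pi_j(z^j_i))\le5jd$, and the copy for $i$ errs on $i$ at most $d/q$ times in expectation.*

We also use a *name level*, placed last. Its initial codes are the names of the experts, each of mass $1/N$. They are extended by a dummy symbol that leaves the mass unchanged. Its clusters are singletons, and each proposes its own expert, so $\lambda_{i,t}=\ell_{i,t}$. Combining sampled levels with a name level gives our general reduction.

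**Theorem 3** *For each $j\ge1$, let a $2^{-j}$-forecaster and a number $d_j\in(0,\infty]$ be given. Nested Hedge can be tuned so that, on every matrix on which the forecasters have budgets $d_j$,*
$$\mathbb E R_T=O\Big(\sqrt T\sum_{j\ge1}2^{-j}\sqrt{\min\{jd_j,\ln N\}}+\ln N\Big).$$

## 5. Applications

**A known class.** A learner that knows $\mathcal F$ can forecast so that every correction reduces the depth of the trees still available to the adversary. The resulting rule need not be computationally efficient.

**Lemma 4** *For every hereditary class $\mathcal F$, there is an $\varepsilon$-forecaster whose outputs are multiples of $\varepsilon$ and whose budget is $D_\varepsilon(\mathcal F)$ on every matrix in $\mathcal F$.*

For binary losses, a level that samples all rounds reveals the past losses of each cluster. We may then replace the name level by an optimal algorithm for matrices with a zero row. This gives the second part of the next theorem.

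**Theorem 5** *Let $\mathcal F$ be hereditary.*

*(i) We have $V=O\big(\sqrt T\sum_{j\ge1}2^{-j}\sqrt{\min\{jD_{2^{-j}}(\mathcal F),\ln N\}}+\ln N\big)$.*

*(ii) If $\mathcal F$ is symmetric and binary, then $V\le321\sqrt{D(\mathcal F)T}+2\rho$.*

**An unknown class.** The following *median forecaster* uses only the losses it has seen. It works in phases $m=1,2,\dots$. At the start of phase $m$, it lets $h_m$ be the first expert for which all corrections so far are valid, and resets the weights of $h_1,\dots,h_m$ to $1$. In each round it outputs a weighted median $g_t$ of their losses. A correction $+$ *hits* those $h_a$ whose loss is at most $g_t$, and a correction $-$ hits those whose loss is at least $g_t$. The weights of the hit experts are halved. The phase ends after $\lceil7\log_2(2m)\rceil$ corrections.

**Lemma 6** *The median $\varepsilon$-forecaster has budget $700\cdot5^{k_\varepsilon(\ell)}$ on every matrix $\ell$.*

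Aggregating over guesses of the scale and the ladder length gives a bound that depends only on the realized matrix.

**Theorem 7** *There is a randomized algorithm, using polynomially many arithmetic operations in $N$ and $T$, such that for every $\ell\in[0,1]^{N\times T}$ and every $\varepsilon\in(0,1]$,*
$$\mathbb E R_T=O\big(3^{k_\varepsilon(\ell)}\sqrt T+\varepsilon\sqrt{T\ln N}+\ln N\big).$$
*In particular, $\mathbb E R_T=O(3^{k(\ell)}\sqrt T+\ln N)$ on every binary matrix.*

The exponential dependence on $k$ is necessary by Theorem 12, and the additive $\ln N$ is necessary by Claim 15.

## 6. Lower bounds

Our lower bounds use the following *random walk adversary* on an $\varepsilon$-tree of depth $d$, where $1\le d\le\min\{\log_2N,T\}$. The leaves are repeated to obtain $N$ experts. The rounds are divided into $d$ blocks, each of length at least $T/(2d)$. Starting at the root, the adversary spends one block at each node $v$ that it visits. In that block it plays
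$$\boldsymbol\ell_t=\tfrac12\boldsymbol1+\sigma_t\big(\boldsymbol x_v-\tfrac12\boldsymbol1\big),$$
with independent uniform signs $\sigma_t$. Let $Z_b$ be the sum of the signs in block $b$. The adversary then moves to the left child if $Z_b\ge0$, and to the right child otherwise.

By Khinchine's inequality, a sum of $n$ such signs has expected absolute value at least $\sqrt{n/2}$ (Cesa-Bianchi and Lugosi, 2006, Lemma A.9). Hence
$$\mathbb E\sum_b|Z_b|\ge\tfrac12\sqrt{dT}. \tag{3}$$

**Lemma 8** *If $\mathcal F$ is symmetric and hereditary, then $V\ge\frac\varepsilon4\sqrt{T\min\{D_\varepsilon(\mathcal F),\lfloor\log_2N\rfloor,T\}}$ for every $\varepsilon\in(0,1]$.*

Together with Theorem 5, this yields our characterization.

**Theorem 9** *Let $\mathcal F$ be symmetric and hereditary.*

*(i) If $\mathcal F$ is binary and $d=\min\{D(\mathcal F),\lfloor\log_2N\rfloor,T\}$, then*
$$\max\big\{\tfrac14\sqrt{dT},\,\rho\big\}\le V\le321\sqrt{dT}+2\rho .$$
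*In particular, $V=\Theta(\sqrt{dT})$ whenever $T\ge\ln^2N$.*

*(ii) In general, let $W=\sup_\varepsilon\varepsilon\sqrt{T\min\{D_\varepsilon(\mathcal F),\ln N\}}$. If $\ln N\le T$, then $V=\Omega(W)$ and $V=O(W\ln^{3/2}(eT)+\ln N)$.*

Claim 14 evaluates the formula in several cases. It recovers the rate $\sqrt{(K-1)T}$ for $K$ clusters, and gives the rate for binary matrices of bounded rank over any field. It also covers a class in which both the rank and the number of clusters are unbounded.

Ladders decide whether any gain over Hedge is possible. Call $\mathcal F$ *closed* if its matrices of each size form a closed set. Binary classes are closed.

**Corollary 10** *Let $\mathcal F$ be symmetric, hereditary and closed.*

*(i) If $k_\varepsilon$ is unbounded on $\mathcal F$ for some $\varepsilon$, then $V=\Omega(\varepsilon\sqrt{T\ln N})$ whenever $\ln N\le T$.*

*(ii) Otherwise, the algorithm of Theorem 7 has expected regret at most $\delta_N\sqrt{T\ln N}+O(\ln N)$ on $\mathcal F$, where $\delta_N$ depends only on $\mathcal F$ and $N$ and tends to $0$ as $N\to\infty$. If $\mathcal F$ is binary, its expected regret is $O(3^{D(\mathcal F)}\sqrt T+\ln N)$, with $D(\mathcal F)$ finite.*

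We next show that the gap between $\sqrt D$ and $3^D$ cannot be made subexponential. The idea is to build a deep tree in which a typical path, taken alone, generates a class of small dimension.

Let $M$ be a *random triangular matrix*, with rows $a=1,\dots,m+1$ and columns $b=1,\dots,m$. Its entries $M(a,b)$ are $0$ for $a>b$, are $1$ for $a=b$, and are independent fair bits for $a<b$. Let $\mathcal F_M$ be the smallest symmetric hereditary class containing $M$. It consists of the matrices
$$\ell_{i,t}=M(\varphi(i),\psi(t))\oplus c_t, \tag{4}$$
where $\varphi,\psi$ are arbitrary maps, the $c_t$ are bits, and $\oplus$ is addition modulo $2$.

**Lemma 11** *There is a constant $C$ such that $D(\mathcal F_M)\le C\ln m$ with probability tending to $1$ as $m\to\infty$.*

The proof shows that $M$ is rigid. After $O(\ln m)$ corrections, a forecaster that knows $M$ can locate most of a small set of experts among the rows of $M$. From their losses it can then usually decode $c_t$.

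**Theorem 12** *Let $m$ be sufficiently large, $N\ge2^m$ and $T\ge m^2$. For every algorithm there is a symmetric hereditary binary class $\mathcal F$ with*
$$D(\mathcal F)\le C\ln m\qquad\text{and}\qquad V(\mathcal F,N,T)=O(\sqrt{T\ln m}),$$
*such that the algorithm has expected regret at least $\sqrt{mT}/16$ on some $N\times T$ matrix in $\mathcal F$.*

## 7. Hereditary classes without symmetry

Without reflections, long ladders can be harmless. For example, if the rows of a binary matrix are totally ordered, then subtracting the smallest row leaves a zero row, and the regret is at most $\ln N$. We now identify the obstructions for all binary hereditary classes.

Both have rows $a=0,\dots,k$ and columns $\boldsymbol x_b,\boldsymbol y_b$ for $b=1,\dots,k$. In both, $\boldsymbol x_b$ equals $1$ exactly on the rows $a<b$. In the *double ladder of length $k$*, we set $\boldsymbol y_b=\boldsymbol1-\boldsymbol x_b$. In the *comb of length $k$*, the column $\boldsymbol y_b$ equals $0$ exactly on row $b-1$.

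**Theorem 13** *Let $\mathcal F$ be a binary hereditary class.*

*(i) If $\mathcal F$ contains all combs or all double ladders, then $V=\Theta(\sqrt{T\ln N})$ whenever $\ln N\le T$.*

*(ii) Otherwise, $V\le\delta_N\sqrt{T\ln N}+O(\ln N)$, where $\delta_N$ depends only on $\mathcal F$ and $N$ and tends to $0$ as $N\to\infty$.*

The proof of (ii) gives the learner two ways to handle a block of rounds. It can forecast the losses of the best expert, or it can follow a previously identified expert that does at least as well in that block. If both fail in many blocks, one of the two obstructions appears.

## Appendix A. Missing proofs

**Proof of Lemma 1:** Let $\Phi_0$ denote the potential of the level-$0$ cluster. Initially all scores are zero and the masses in each sum (2) total at most $1$, so $\Phi_0\ge0$. At the end, keeping only the term that contains $i$ in each sum gives
$$\Phi_0\le s_i+\sum_j\frac1{\eta_j}\ln\frac1{\pi_j(z_i^j)},$$
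which is the claimed bound. It therefore suffices to show that step 3 raises $\Phi_0$ by at least $\boldsymbol p_t\cdot\boldsymbol\ell_t$, and that step 4 does not lower it.

*Step 3.* Fix the round. Let $\mathbb E_C$ denote expectation over the descent started at $C$, and let $\lambda$ and $g^j$ be the values at the cluster reached. Put
$$f_j(x)=x+4\sum_{a=1}^j\eta_a(x-g^{a-1})^2 .$$
Let $\Delta_j(C)$ be the increase of $\Phi_j(C)$. We show by downward induction that $\Delta_j(C)\ge\mathbb E_Cf_j(\lambda)$. For $j=J$ this is an equality.

Let $C$ be at level $j-1$. By (2), the induction hypothesis and Jensen's inequality,
$$e^{-\eta_j\Delta_{j-1}(C)}\le\mathbb E_Ce^{-\eta_jf_j(\lambda)} .$$
The function $f=f_{j-1}$ and the forecast $g=g^{j-1}$ are the same throughout $C$. Since $8\sum_a\eta_a\le1$, the function $f$ is $2$-Lipschitz on $[0,1]$. Thus $X=f(\lambda)-f(g)$ satisfies $|X|\le2|\lambda-g|$, and so $f_j(\lambda)\ge f(g)+X+\eta_jX^2$. We have $|\eta_jX|\le1/4$, and $e^{-x-x^2}\le1-x$ for $x\le1/2$. Therefore
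$$\mathbb E_Ce^{-\eta_jf_j(\lambda)}\le e^{-\eta_jf(g)}(1-\eta_j\mathbb E_CX)\le e^{-\eta_j\mathbb E_Cf(\lambda)} .$$
This completes the induction. At level $0$ it gives $\Delta_0\ge\mathbb E\lambda=\boldsymbol p_t\cdot\boldsymbol\ell_t$.

*Step 4.* We show by downward induction that each new cluster has potential at least that of the old cluster, at the same level, that contains it. At level $J$ the two are equal.

Consider a new level-$(j-1)$ cluster $\widetilde C$ inside an old one $C$. Fix an old level-$j$ cluster $C'\subseteq C$. The new level-$j$ clusters in $\widetilde C\cap C'$ agree on levels below $j$. Their level-$j$ codes are therefore distinct extensions of the code of $C'$, and have total mass at most $\pi_j(C')$. By induction, their potentials are at least $\Phi_j(C')$. Summing over $C'$ shows that the sum (2) for $\widetilde C$ is at most the old sum for $C$. ∎

**Proof of Lemma 2:** The code contains at most $d$ corrections, and $-\ln(1-x)\le2x$ for $0\le x\le1/2$. Hence
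$$\ln\frac1{\pi_j(z_i^j)}\le d\ln(2\cdot4^j)+2\cdot4^{-j}|U| .$$
Since $\mathbb E|U|\le4^jd$, the expectation is at most $d(\ln2+j\ln4+2)\le5jd$.

Whether the copy errs in round $t$ depends only on the part of $U$ before $t$. So $q$ times the expected number of errors equals the expected number of corrections, which is at most $d$. ∎

**Proof of Theorem 3:** We may assume $\ln N\le T$, since regret never exceeds $T$. Let $J\ge1$ be the least integer such that $4^J\ln N>T$ or $Jd_J>\ln N$. Use sampled levels for $j<J$, the name level for $j=J$, and $g^0_{i,t}=0$. Put $H_j=jd_j$ for $j<J$ and $H_J=\ln N$, and set
$$\eta_j=\frac{2^j}{32}\sqrt{H_j/T}.$$
We have $H_j\le\ln N$ and $4^{J-1}\ln N\le T$, so $\sum_j\eta_j\le1/8$.

For $1\le j<J$, the sampling probability equals $4^jd_j/T$. By Lemma 2, the level-$j$ copy for an expert $i$ errs at most $4^{-j}T$ times in expectation. In the other rounds its squared error is at most $4^{-j}$. Thus
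$$\mathbb E\sum_t(\ell_{i,t}-g^j_{i,t})^2\le2\cdot4^{-j}T,$$
and this also holds for $j=0$. Lemmas 1 and 2, applied to the best expert, give
$$\mathbb ER_T\le\sum_{j=1}^J\Big(\frac{5H_j}{\eta_j}+32\eta_j4^{-j}T\Big)=161\sum_{j=1}^J2^{-j}\sqrt{H_jT}.$$
The summands with $j<J$ occur in the claimed series. So does the last one if $Jd_J>\ln N$. Otherwise $4^J\ln N>T$, and $2^{-J}\sqrt{H_JT}\le\ln N$. ∎

**Proof of Lemma 4:** Let $X$ be a list of vectors in $[0,1]^N$, and let $S$ be a set of experts. Consider complete binary trees with leaves labeled by members of $S$ and internal nodes labeled by vectors in $[0,1]^N$. Require the gap condition of an $\varepsilon$-tree, and require that $X$ followed by the vectors on any path be a matrix in $\mathcal F$. Let $r(X,S)$ be the largest depth of such a tree, or $-1$ if there is none. Here the empty list counts as a member of $\mathcal F$.

The gap condition forces distinct leaves to have distinct labels, so $r(X,S)$ is finite. By heredity, $r(X,S)\le D_\varepsilon(\mathcal F)$, and $r$ cannot increase when $X$ is extended or $S$ shrinks.

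The forecaster keeps the list $X$ of columns on which it was corrected, and the set $S$ of experts for which all corrections were valid. On seeing $\boldsymbol x$, it outputs the largest multiple $g\in[0,1]$ of $\varepsilon$ such that
$$r\big((X,\boldsymbol x),\{i\in S:x_i\ge g\}\big)=r(X,S). \tag{5}$$
If there is none, it outputs $0$.

Consider a run on a matrix in $\mathcal F$ whose corrections are valid for one expert. Then $r(X,S)\ge0$ throughout. A correction $+$ lowers $r$ by the choice of $g$. A correction $-$ can be valid only if $g\ge\varepsilon$, in which case (5) holds. If it did not lower $r$, we would have trees of depth $r(X,S)$ for both $\{i\in S:x_i\le g-\varepsilon\}$ and $\{i\in S:x_i\ge g\}$. Joining them under a root labeled $\boldsymbol x$ would give a deeper tree for $(X,S)$, a contradiction. So every correction lowers $r$. ∎

**Proof of Theorem 5:** For (i), apply Theorem 3 and Lemma 4 with $d_j=D_{2^{-j}}(\mathcal F)+1/T$. The added terms $1/T$ contribute $O(1)$ in total.

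For (ii), write $D=D(\mathcal F)$. If $D=0$, all rows of each matrix are equal and $V=0$. If $D>T$, the bound is trivial. Otherwise, let $J\ge1$ be the least integer with $4^JD\ge T$. Use $J$ sampled levels, each built from the $1$-forecaster of Lemma 4 with $d=D$. This forecaster has outputs in $\{0,1\}$, so it is exact whenever it does not err. Put $g^0_{i,t}=0$ and $\eta_j=2^j\sqrt{D/T}/32$. Since $4^{J-1}D\le T$, we have $\sum_j\eta_j\le1/8$.

Level $J$ samples every round. Hence the members of a level-$J$ cluster have identical past losses. Fix $\rho'>\rho$ and an algorithm $A$ that loses at most $\rho'$ on matrices in $\mathcal F$ with a zero row. Each level-$J$ cluster feeds $A$ the past columns, reflecting those in which its members had loss $1$, and proposes the output of $A$.

For a fixed expert $i$, this runs $A$ on the matrix $(|\ell_{h,t}-\ell_{i,t}|)_{h,t}$, which lies in $\mathcal F$ and has a zero row. Therefore $\sum_t|\lambda_{i,t}-\ell_{i,t}|\le\rho'$. By the triangle inequality and Lemma 2, for $0\le j<J$,
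$$\mathbb E\sum_t(\lambda_{i,t}-g^j_{i,t})^2\le\mathbb E\sum_t|\lambda_{i,t}-g^j_{i,t}|\le\rho'+4^{-j}T .$$
Lemmas 1 and 2 now yield
$$\mathbb ER_T\le\rho'+\sum_{j=1}^J\Big(\frac{5jD}{\eta_j}+4\eta_j\big(\rho'+4^{1-j}T\big)\Big)\le\frac32\rho'+\sqrt{DT}\sum_{j\ge1}\Big(160j+\frac12\Big)2^{-j}.$$
The last series equals $320.5$. Let $\rho'$ decrease to $\rho$. ∎

**Proof of Lemma 6:** Fix a run whose corrections are valid for expert $i$. Each correction hits at least half of the weight, so it multiplies the total weight by at most $3/4$. Suppose phase $m$ is completed, with $n$ corrections, and $h_a$ is hit $u$ times in it, where $a\le m$. Then $2^{-u}\le m(3/4)^n$. Hence $u\ge n\log_2(4/3)-n/7\ge n/4$.

Let $F(k)=4+4^2+\dots+4^k$, with $F(0)=0$. We claim that any set $A$ of at least $F(k)$ completed phases contains phases $a_1<\dots<a_k$ and corrected rounds $t_1<\dots<t_k$ such that $t_b$ hits $h_{a_1},\dots,h_{a_b}$ and, for $b<k$, precedes phase $a_{b+1}$.

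The case $k=0$ is empty. For $k\ge1$, averaging shows that some correction $t_k$ in the last phase of $A$ hits $h_a$ for all $a$ in a set $A'\subseteq A$ with $|A'|\ge|A|/4\ge F(k-1)+1$. Let $a_k=\max A'$, and apply induction to $A'\setminus\{a_k\}$, all of whose phases precede $a_k$. This proves the claim.

The correction at $t_b$ is valid for $h_{a_{b+1}},\dots,h_{a_k}$ and for $i$. So $h_{a_1},\dots,h_{a_k},i$ form an $\varepsilon$-ladder of length $k$. Taking now $k=k_\varepsilon(\ell)$, we see that fewer than $F(k+1)\le4^{k+2}$ phases are completed. The number of corrections is thus at most $4^{k+2}\cdot7(2k+5)\le700\cdot5^k$. ∎

**Proof of Theorem 7:** Let $s_0\ge0$ be the least integer with $4^{s_0}\ge\ln N$. For $0\le s\le s_0$ and $0\le k\le T$, let $A_{s,k}$ be the algorithm of Theorem 3 with median forecasters, $d_j=700\cdot5^k$ for $j\le s$, and $d_j=\infty$ for $j>s$. It is well defined on every matrix. If $k_{2^{-s}}(\ell)\le k$, then by Lemma 6 its expected regret is
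$$O\big(3^k\sqrt T+2^{-s}\sqrt{T\ln N}+\ln N\big). \tag{6}$$

List these algorithms as $A_1,A_2,\dots$ in nondecreasing order of $s_0-s+k$. Let $B_n$ be Hedge run on the two experts $A_n$ and $B_{n+1}$, with $B_n=A_n$ for the last index. Our algorithm is $B_1$. Its loss exceeds that of $A_n$ by at most $n\sqrt T$. The position of $A_{s,k}$ in the list is at most $(s_0-s+k+1)^2=O(2^{s_0-s}+3^k)$. Since $2^{s_0}=O(\sqrt{\ln N})$, the bound (6) holds for $B_1$ as well.

Given $\varepsilon$, take $s=\min\{s_0,\lfloor\log_2(1/\varepsilon)\rfloor\}$ and $k=k_\varepsilon(\ell)$. Then $2^{-s}\ge\varepsilon$, so $k_{2^{-s}}(\ell)\le k$. Also, $2^{-s}\sqrt{\ln N}\le\max\{1,2\varepsilon\sqrt{\ln N}\}$. This proves the bound. For binary matrices, let $\varepsilon\to0$.

There are $(s_0+1)(T+1)$ algorithms in the list. Each has at most $s_0+1$ levels, with at most $N$ clusters and $N$ median forecasters per level. The total number of operations is therefore polynomial. ∎

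**Proof of Lemma 8:** Let $d$ be the minimum in the statement, and assume $d\ge1$. An $\varepsilon$-tree of depth exactly $d$ exists, since we may truncate a deeper one and keep one leaf below each node at depth $d$. The random walk adversary on this tree always produces a matrix in $\mathcal F$. Every learner has expected loss $T/2$.

At a node $v$, choose $\theta_v$ such that $\boldsymbol x_v\le\theta_v-\varepsilon/2$ below the left child and $\boldsymbol x_v\ge\theta_v+\varepsilon/2$ below the right child. If block $b$ has length $n$ and is spent at $v$, the leaf finally reached loses at most
$$n/2+Z_b(\theta_v-1/2)-\varepsilon|Z_b|/2$$
in that block. The middle term has mean zero, because $v$ is determined before the block begins. Summing over blocks and using (3) gives $\mathbb ER_T\ge\varepsilon\sqrt{dT}/4$. ∎

**Proof of Theorem 9:** The lower bounds follow from Lemma 8, from $V\ge\rho$, and from $\lfloor\log_2N\rfloor\ge\frac12\ln N$.

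The upper bound in (i) follows from Theorem 5(ii) if $d=D(\mathcal F)$, from the bound for Hedge if $d=\lfloor\log_2N\rfloor$, and from $R_T\le T$ if $d=T$. If $T\ge\ln^2N$ and $d\ge1$, then $\rho\le\sqrt{dT}$. If $d=0$, then $V=0$.

For (ii), use Theorem 5(i). After multiplication by $\sqrt T$, the $j$th term of the series is at most $\sqrt j\,W$. The terms with $j\le\lceil\log_2T\rceil$ therefore total $O(W\ln^{3/2}(eT))$. The remaining terms total at most $\sqrt{(\ln N)/T}\le1$. ∎

The following converse of Lemma 4 is used below.

$(*)$ *Let $\mathcal F$ be a binary class. If for each $N$ some $1$-forecaster with outputs in $\{0,1\}$ has budget $d$ on $\mathcal F$, then $D(\mathcal F)\le d$.*

To see this, descend a $1$-tree, showing the forecaster each node's vector and moving to the child that contradicts its output. Every step gives a correction that is valid for the final leaf.

**Proof of Corollary 10:** (i) Fix $n\ge1$ and $\delta>0$. By reflection and deletion, for arbitrarily large $k$ the class contains a matrix $A$, with rows $0,\dots,k$ and columns $1,\dots,k$, such that $A(a,b)+\varepsilon\le A(a',b)$ whenever $a<b\le a'$. Color each pair $1\le a<b\le k$ by $(\lfloor A(a,b)/\delta\rfloor,\lfloor A(b,a)/\delta\rfloor)$. For large $k$, Ramsey's theorem gives indices $u_0<\dots<u_{2n}$ all of whose pairs have the same color.

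Keep the rows $u_0,u_2,\dots,u_{2n}$ and the columns $u_1,u_3,\dots,u_{2n-1}$, and renumber them as $0,\dots,n$ and $1,\dots,n$. In the resulting matrix, the entries with $a<b$ are within $\delta$ of one another, and so are the entries with $a\ge b$. Let $\delta\to0$ along a subsequence on which these matrices converge. The limit lies in $\mathcal F$ and takes two values, $\alpha$ and $\beta\ge\alpha+\varepsilon$, in the pattern considered in Section 2. Thus $D_\varepsilon(\mathcal F)\ge n$ for every $n$, and Lemma 8 applies.

(ii) Theorem 7 gives $\delta_N=O\big(\inf_\varepsilon\{\varepsilon+3^{\kappa(\varepsilon)}/\sqrt{\ln N}\}\big)$, where $\kappa(\varepsilon)=\sup_{\ell\in\mathcal F}k_\varepsilon(\ell)<\infty$. This tends to $0$. In the binary case the bound follows from (1), and $D(\mathcal F)$ is finite by Lemma 6 and $(*)$, with each median chosen among the observed losses. ∎

**Proof of Lemma 11:** Let $n=\lceil C_0\ln m\rceil$, where $C_0$ is a large constant. Call a cell $(a,b)$ of $M$ *random* if $a<b$. We first show that the following properties hold with probability tending to $1$.

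(P1) No $n\times n$ submatrix of $M$ consists entirely of ones.

(P2) For any $n$ distinct rows and any $n$ disjoint pairs of columns, the two columns of some pair differ on fewer than $0.8n$ of these rows.

(P3) Let $\varphi,\varphi'$ be injections of $\{1,\dots,n\}$ into the rows, and let $\psi,\psi'$ be injections into the columns. Suppose that, for some bits $c_b$,
$$M(\varphi(a),\psi(b))=M(\varphi'(a),\psi'(b))\oplus c_b\qquad\text{for all }a,b, \tag{7}$$
and that the matrix on the left has rank at least $n-1$ over $\mathbb F_2$. Then $\varphi(a)=\varphi'(a)$ for at least $0.9n$ values of $a$.

Each property involves at most $2^n(m+1)^{4n}$ choices of indices and bits. For large $C_0$, it therefore suffices to show that each choice violates the property with probability $e^{-\Omega(n^2)}$.

For (P1), the submatrix contains at most $n$ diagonal cells, so the probability is at most $2^{n-n^2}$.

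For (P2), consider the $n^2$ events that a given pair differs on a given row. They are independent. All but at most $n$ of them avoid the diagonal, and these have probability at most $1/2$. By Hoeffding's inequality, at least $0.8n^2$ of the events occur with probability $e^{-\Omega(n^2)}$.

For (P3), suppose the set $B=\{a:\varphi(a)\ne\varphi'(a)\}$ has more than $0.1n$ elements. If the rank condition holds, the rows indexed by $B$ on the left of (7) have rank at least $r=|B|-1$. They then contain $r$ nonzero cells $(a_1,b_1),\dots,(a_r,b_r)$ of $M$ in distinct rows and columns. Order them so that $a_1<\dots<a_r$. For $u<v$ we have $a_u<a_v\le b_v$, so the cell $(a_u,b_v)$ is random.

We may thus restrict attention to choices for which at least $\binom r2$ of the equations (7) have $a\in B$ and a random cell on the left. Each such equation involves two different cells. Every cell occurs in at most two equations, once on each side. Hence we can select at least a third of these equations so that no two share a cell. The selected equations hold independently, each with probability $1/2$. This gives the required bound.

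Now fix $M$ satisfying (P1)–(P3). By $(*)$, it suffices to construct a binary forecaster with budget $5n$ on every matrix of the form (4).

*The forecaster.* It keeps the set $S$ of experts for which all corrections have been valid. Whenever all members of $S$ have the same loss, it outputs that loss. So each valid correction removes at least one expert from $S$. Let $t_a$ be the round of the $a$th correction, and let $h_a$ be the first expert it removes.

Until it has received $n$ corrections, the forecaster outputs $0$ in all other rounds. It then chooses injections $\varphi',\psi'$ and bits $c'_b$ such that
$$\ell_{h_a,t_b}=M(\varphi'(a),\psi'(b))\oplus c'_b\qquad(1\le a,b\le n).$$
It forms a graph on the columns of $M$, joining two columns if they differ on at least $0.8n$ of the rows $\varphi'(1),\dots,\varphi'(n)$. Let $Q$ be the vertex set of a maximal matching. By (P2) we have $|Q|<2n$, and by maximality no two columns outside $Q$ are joined.

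In a later round $t$, call a bit $c$ *plausible* if some column $b\notin Q$ satisfies $\ell_{h_a,t}=M(\varphi'(a),b)\oplus c$ for at least $0.9n$ values of $a\le n$. When $S$ is not unanimous, the forecaster outputs the smallest plausible bit, or $0$ if there is none.

*Analysis.* Consider a run on a matrix (4) whose corrections are valid for expert $i$. After correction $a$, the set $S$ is unanimous on column $\psi(t_a)$ and disagrees there with $h_a$. Hence the columns $\psi(t_a)$ are all distinct, and so are the rows $\varphi(h_a)$. In particular, a choice of $\varphi',\psi',c'$ exists.

The $n\times n$ matrix with entries $M(\varphi(h_a),\psi(t_b))\oplus M(\varphi(i),\psi(t_b))$ is triangular with unit diagonal. Its second summand does not depend on $a$, so the first summand has rank at least $n-1$. By (P3), $\varphi'(a)=\varphi(h_a)$ for at least $0.9n$ values of $a$.

Suppose $t>t_n$ and $\psi(t)\notin Q$. Then $c_t$ is plausible, through the column $\psi(t)$. If the other bit were plausible through a column $b\notin Q$, then $b$ and $\psi(t)$ would differ on at least $0.8n$ of the rows $\varphi'(a)$, and so would be joined. Thus $c_t$ is the only plausible bit. A correction in round $t$ therefore implies $M(\varphi(i),\psi(t))=1$.

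Fewer than $2n$ corrections have $\psi(t)\in Q$. Fewer than $2n$ have $M(\varphi(i),\psi(t))=1$, since otherwise the columns of the first $n$ of these and the rows of the experts removed by the next $n$ would violate (P1). Including the initial $n$ corrections, the total is below $5n$. ∎

**Proof of Theorem 12:** By averaging, assume the algorithm is deterministic. Take the tree with leaves $w\in\{0,1\}^m$, where $0$ means left. For each node $v\in\{0,1\}^{b-1}$ and each $a<b$, draw an independent fair bit $\xi_{v,a}$. Define $x_v(w)=w_b$ if $w$ extends $v$, and $x_v(w)=\xi_{v,a}$ if $w$ first differs from $v$ at position $a$.

Fix a leaf $w^*$. Assign each other leaf to row $a$ if it first differs from $w^*$ at position $a$, and assign $w^*$ to row $m+1$. Reflect the $b$th vector on the path to $w^*$ if $w_b^*=1$. The path then becomes a matrix $M(w^*)$ with repeated rows, and $M(w^*)$ has the distribution of a random triangular matrix.

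Run the random walk adversary on this tree, with signs independent of $\xi$, and let $w^*$ be the leaf reached. The loss matrix belongs to $\mathcal F_{M(w^*)}$. Let $G$ be the event that this class has branching dimension at most $C\ln m$. The signs determine $w^*$, so by Lemma 11 the probability of $G$ given the signs is at least $1/2$.

The leaf $w^*$ loses $T/2-\frac12\sum_b|Z_b|$. Given $\xi$, the quantity $\widehat L_T-T/2$ is a sum of $T$ martingale differences bounded by $1/2$. Hence $\mathbb E|\widehat L_T-T/2|\le\sqrt T/2$. By (3), for $m\ge64$,
$$\mathbb E[R_T\,\mathbb I_G]\ge\frac{\sqrt{mT}}8-\frac{\sqrt T}2\ge\frac{\sqrt{mT}}{16}.$$
So some outcome in $G$ has regret at least $\sqrt{mT}/16$. Let $\mathcal F$ be its class.

Matrices in $\mathcal F$ have at most $m+1$ distinct rows. Following any expert that has had no loss so far shows that $\rho\le m\le\sqrt T$. Theorem 5(ii) then gives $V=O(\sqrt{T\ln m})$. ∎

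**Proof of Theorem 13:** (i) Hedge gives the upper bound. The hereditary class generated by the double ladders is symmetric, and has infinite branching dimension by (1). So Lemma 8 gives the lower bound in that case.

For combs we follow Gofer et al. (2013). Let $d=\min\{\lfloor\log_2N\rfloor,T\}$. Start with $2^d$ surviving experts, repeated to obtain $N$, and use $d$ blocks as in Section 6. In block $b$, split the survivors into two halves. In each round a fair sign selects one half to have loss $0$, and all other experts have loss $1$. A half with the smaller loss in the block survives.

Identify the experts dropped in block $b$ with row $b-1$, and the last survivor with row $d$. Every column in block $b$ is then $\boldsymbol x_b$ or $\boldsymbol y_b$, so the matrix is in $\mathcal F$. The learner loses at least $T/2$ in expectation, while the last survivor loses $T/2-\frac12\sum_b|Z_b|$. Now use (3).

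(ii) Shorter combs and double ladders are submatrices of longer ones. So for some $k$, the class contains neither of length $k$. Fix $\delta\in(0,1/2)$. We prove that
$$V\le C(k,\delta)\sqrt T+O\big(\sqrt{\delta T\ln N}+\ln N\big). \tag{8}$$
The statement follows by letting $\delta$ tend to $0$ sufficiently slowly with $N$.

Let $m=m(k,\delta)$ be large enough for the Ramsey argument below. Put $B=\lceil m/\delta\rceil$, and choose $n$ with $(nB+1)e^{-n\delta^2/2}\le\delta$. The case $T<B$ is absorbed by $C(k,\delta)$. Otherwise, divide the rounds into $B$ nonempty consecutive blocks of length at most $2T/B$. Sample $n$ rounds from each block, independently and uniformly with replacement.

Let $i$ be a best expert. Let $S_b$ be the set of experts that agree with $i$ on all sampled rounds before block $b$. For a round $t$ in block $b$, let $w_t$ be the first member of $S_b$ with minimal loss in round $t$. The *pool* $P_b$ consists of the experts $w_t$ for sampled rounds $t$ in earlier blocks. The *candidate forecasts* for block $b$ are $t\mapsto\ell_{w_t,t}$ and the sequences $t\mapsto\ell_{h,t}$ for $h\in P_b$.

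Call block $b$ *easy* if some $h\in P_b$ loses no more than $i$ in it. Call it *hard* if it is not easy and every candidate forecast differs from $\ell_{i,t}$ on more than a $2\delta$ fraction of its rounds. Both properties are determined by the samples from earlier blocks.

In a hard block, each $h\in P_b$ has $(\ell_{h,t},\ell_{i,t})=(1,0)$ on more than a $\delta$ fraction of the rounds. Since $i\in S_b$, we also have $(\ell_{w_t,t},\ell_{i,t})=(0,1)$ on more than a $2\delta$ fraction. Call a hard block *faithful* if each of these at most $nB+1$ events occurs on at least a $\delta/2$ fraction of its sample. By Hoeffding's inequality, a hard block is faithful with conditional probability at least $1-\delta$.

*There are fewer than $m$ faithful hard blocks.* Suppose there are $m$. In each such block $b$, pick a sampled round $s_b$ in which $h_b=w_{s_b}$ has loss $0$ and $i$ has loss $1$. Color each pair $b<c$ of these blocks by $\ell_{h_b,s_c}$. By Ramsey's theorem, we may choose $m$ so that there is a monochromatic set $A$ of any prescribed size depending on $k$ and $\delta$.

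Let $c=\max A$. The experts $h_a$ with $a\in A\setminus\{c\}$ belong to $P_c$. By faithfulness and averaging, some sampled round $t_k$ in block $c$ gives loss $0$ to $i$, and loss $1$ to $h_a$ for at least $\frac\delta2(|A|-1)$ of these indices $a$. Let $a_k$ be the largest such index, and repeat with the remaining such indices in place of $A$. If $A$ is large enough, $k$ repetitions give $a_1<\dots<a_k$ and sampled rounds $t_1,\dots,t_k$. Round $t_b$ gives loss $1$ to $h_{a_1},\dots,h_{a_b}$ and loss $0$ to $i$, and for $b<k$ it precedes block $a_{b+1}$.

Number the experts $h_{a_1},\dots,h_{a_k},i$ as rows $0,\dots,k$. Since $h_a\in S_a$, the rows $b,\dots,k$ agree with $i$ in rounds $t_b$ and $s_{a_b}$. So round $t_b$ is the column $\boldsymbol x_b$. In round $s_{a_b}$, row $b-1$ has loss $0$, the later rows have loss $1$, and the earlier rows have the common color of $A$. Color $0$ gives a double ladder of length $k$, and color $1$ gives a comb. Both are excluded.

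The expected number of hard blocks is therefore at most $m+\delta B\le2\delta B$. In expectation they contain at most $4\delta T$ rounds.

*The algorithm.* An *advice string* lists the losses of $i$ on the sampled rounds. For each block, it also names either a pool member to follow or a candidate forecast. There are at most $2^{nB}(2nB+1)^B$ such strings. Given one, the learner can compute $S_b$ and $P_b$ before block $b$, and can compute the forecasts after seeing each loss vector. It follows the named pool member where there is one. On all remaining rounds it runs a single copy of Nested Hedge, with only the name level and with the named forecasts as $g^0$. If the advice is inconsistent, it plays arbitrarily.

Consider the advice that reports the true losses, follows a best pool member in each easy block, and names the most accurate forecast in every other block. The easy blocks contribute no positive regret against $i$. In the other blocks, the expected number of forecast errors is at most $2\delta T+4\delta T$. By Lemma 1, the expected regret is at most $(\ln N)/\eta+24\eta\delta T$. With $\eta=\min\{1/8,\sqrt{(\ln N)/(\delta T)}\}$, this is $O(\sqrt{\delta T\ln N}+\ln N)$. Running Hedge over all advice strings adds $C(k,\delta)\sqrt T$, which proves (8). ∎

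## Appendix B. Additional claims

**Claim 14** *Each of the following binary classes is symmetric and hereditary.*

*(i) For matrices with at most $K$ distinct rows, $D=K-1$ and $V=\Theta(\sqrt{T\min\{K-1,\ln N,T\}})$.*

*(ii) For matrices whose row differences span at most $r$ dimensions over a fixed field, $D=r$ and $V=\Theta(\sqrt{T\min\{r,\ln N,T\}})$.*

*(iii) Let $s\ge1$. For matrices in which, in each round, all but at most $s$ of the distinct rows have the same loss, $2s\le D\le3s+1$. Hence $V=\Theta(\sqrt{T\min\{s,\ln N\}})$ for $T\ge\ln^2N$.*

*(iv) For matrices whose rows have VC dimension at most $1$, $D=\infty$.*

**Proof** The closure properties follow directly from the definitions. The lower bounds on $D$ follow from (1), since the four classes contain ladders of length $K-1$, $r$, $2s$, and every length, respectively.

On a path in a tree of depth $d$, take the final leaf and one leaf that leaves the path at each node. These $d+1$ rows are distinct, and their differences from the final leaf form a triangular matrix with diagonal entries $\pm1$. This bounds $D$ in (i) and (ii). Next, suppose there is a zero row, and follow any expert that has had no loss so far. The experts followed in the rounds with a loss form a triangular matrix of the same kind. So $\rho\le\min\{D,\ln N,T\}$ in these two cases, and Theorem 9 gives the rates.

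For (iii), keep the set $S$ as in the proof of Lemma 11, and output its common loss whenever it is unanimous. Otherwise output $0$, until there have been $2s+1$ corrections. These remove $2s+1$ experts with distinct rows. From then on, output their majority loss when $S$ is not unanimous. This majority is the loss shared by all but at most $s$ distinct rows. So the next correction leaves at most $s$ distinct rows in $S$, and at most $s-1$ corrections can follow. Now apply $(*)$ and Theorem 9. ∎

**Claim 15** *For every $\gamma\in(0,1/2)$ there is a $k$ with the following property. Let $\mathcal F$ be the class of binary matrices with no ladder of length $k$. For all large $T$ and $N=\lceil T\exp(4T^{1-\gamma})\rceil$,*
$$\rho(\mathcal F,N,T)\ge T^{1-\gamma}-1=\Omega(\ln N).$$
*Thus neither $\ln N$ in Theorem 7 nor $\rho$ in Theorem 9 can be omitted.*

**Proof** Let $p=T^{-\gamma}\le1/4$. Suppose $n_t$ experts have had no loss before round $t$. Choose $\lceil pn_t\rceil$ of them uniformly at random to form group $t$, and give them loss $1$. Give each earlier group loss $1$ independently with probability $p$. All other losses are $0$.

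While $n_t\ge1/p$, we have $n_{t+1}\ge(1-2p)n_t\ge e^{-4p}n_t$. By induction, $n_t\ge T\ge1/p$ for all $t\le T+1$, so a zero row remains. Every expert has conditional expected loss at least $p$ in every round. Hence $\mathbb E\widehat L_T\ge pT$.

There are $T+1$ distinct rows, one for each group and one zero row. A ladder of length $k$ uses $k+1$ of them and $k$ rounds. It contains at least $\sum_{b=1}^k\min\{b,k+1-b\}\ge k^2/4$ ones. At most $k$ of these occur in the round in which their group is formed. So a ladder of length $k$ exists with probability at most
$$2^k(T+1)^{2k+1}p^{k^2/4-k}.$$
Choose $k$ with $\gamma(k^2/4-k)>2k+2$. For large $T$ this probability is at most $1/T$, so matrices outside $\mathcal F$ contribute at most $1$ to $\mathbb E\widehat L_T$. Some matrix in $\mathcal F$ with a zero row therefore causes loss at least $pT-1$. Finally, $D(\mathcal F)$ is finite by Lemma 6 and $(*)$, and $T^{1-\gamma}$ grows faster than $\sqrt T$. ∎
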